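# The Exact Price of Stragglers in Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Principal Component Analysis (PCA) asks the nodes of a network to agree on $K$ uncorrelated features of their pooled data. Distributed averaging keeps working when every node proceeds without its $f$ slowest peers. This paper shows that PCA does not, and determines exactly what can be saved. No deterministic algorithm produces agreed, uncorrelated features in the presence of one straggler, whatever the number of nodes, rounds and bits, even if the eigenvalues are well separated. If decorrelation is dropped, capturing the top $K$ components of high-dimensional data takes exactly $K+f$ common features. A linearly convergent algorithm attains this number without any eigengap. If the nodes only have to agree on a subspace, dimension $K$ suffices given an eigengap. Without one, the smallest possible dimension is $K+f$, except for $f\in\{1,2,4,8\}$, where it is $K+f-1$. Agreeing only on a low-rank reconstruction map costs about $\sqrt{2f}$ extra dimensions. The same thresholds hold in asynchronous networks with $f$ crashes.

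## I. Introduction

Large data sets are often stored on many machines, and PCA is a standard first step in processing them. If the machines are to train a common model afterwards, they must all use the same features. Gang and Bajwa [1] stressed that this asks for more than a principal subspace. In their formulation, the matrices $X_i$ held by the nodes must coincide, must minimize the reconstruction error, and must decorrelate the data. They proposed the Distributed Sanger's Algorithm (DSA) for this problem, assumed that the top $K$ eigenvalues are distinct, and asked whether that assumption can be removed.

DSA is designed for a network in which every message arrives on time. In a large system some nodes are slow or dead, and the usual remedy is to proceed after hearing from all but $f$ of the $M$ nodes. This changes a bounded average by $O(f/M)$, and the nodes still reach agreement at a linear rate [9]. PCA depends on the data only through an average, so one might expect it to be equally tolerant when $M$ is much larger than $f$.

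This expectation is false. A deterministic algorithm that tolerates $f$ stragglers must, in effect, choose its answer continuously along every $f$-parameter family of covariance matrices. Eigenvectors admit no such choice. The nodes can compensate by keeping $r>K$ dimensions, and the number they need depends sharply on what they agree on. Table I gives the answer.

**Table I.** Smallest output dimension $r$ that captures the top $K$ components with $f\ge1$ stragglers, for data of dimension $d\ge K+2f-1$.

| The nodes agree on | Separated eigenvalues | Arbitrary eigenvalues |
|---|---|---|
| Uncorrelated features | impossible | impossible |
| Uncorrelated features, up to signs | $K$ | $K$ if $f=1$; impossible if $f\ge2$ |
| Features | $K+f$ | $K+f$ |
| A subspace | $K$ | $K+f-1$ if $f\in\{1,2,4,8\}$; otherwise $K+f$ |
| A reconstruction map | $K$ | $K+\lfloor(\sqrt{8f+9}-3)/2\rfloor$ |

### A. Relation to Prior Work

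For reliable networks, exact linear convergence is achieved by FAST-PCA [2] and DeEPCA [3], and accelerated rates are obtained in [4]. Garber, Shamir and Srebro [5] showed that inconsistent signs ruin the averaging of local eigenvectors, and aligned the signs with one designated machine. Eigenspace estimation with faulty nodes [6] and with asynchronous workers [7] has also been studied. Those methods maintain a single estimate, so the question of agreement does not arise.

In distributed computing, exact consensus is impossible with one crash [8], whereas approximate agreement is possible [9]. El-Mhamdi et al. [10] showed that agreeing on an approximate stationary point of a nonconvex loss is equivalent to approximate agreement on an average. Our results show that agreeing on a global solution of PCA is strictly harder.

We use the topological theory of fault tolerance [11], [12]. Theorem 1 adapts its characterization of colorless tasks to problems defined by an average. Lemma 3 follows Herlihy, Rajsbaum and Tuttle [13], and the second step of our algorithm is the elementary set agreement protocol of Chaudhuri [14].

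Topological obstructions to continuous diagonalization are classical [15]–[17]. So is the fact that a rank-$K$ vector bundle over an $f$-dimensional complex is spanned by $K+f$ sections. Oversampled subspace iteration is standard in randomized linear algebra [21]. To our knowledge, these tools have not been applied to the fault tolerance of PCA, and the impossibility results and $f$-dependent thresholds in Table I are new.

### B. Our Contributions

The contributions are (1) the exact thresholds of Table I, (2) a linearly convergent algorithm that attains $K+f$ features in polynomially many rounds without an eigengap, (3) the failure probability of algorithms that use fewer features and a common random initialization, up to logarithmic factors, and (4) a proof that in every network model the formulation of [1] is at least as hard as exact consensus.

The second row of Table I settles the question on distinct eigenvalues for straggler-tolerant algorithms. Once signs are ignored, the assumption can be removed if and only if there is at most one straggler.

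As in [8], the impossibility results concern deterministic algorithms and worst-case schedules. Coins that the scheduler cannot foresee make exact consensus possible [22], and so evade them. We do not optimize message sizes: the lower bounds allow arbitrary messages, and the algorithms exchange $d\times d$ matrices.

### C. Notation and Organization

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathrm{St}(d,r)$ for the $d\times r$ matrices with orthonormal columns. The eigenvalues of a symmetric matrix $C$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\Lambda(C)=\sum_{k\le K}\lambda_k$. The off-diagonal part of a matrix is $\mathrm{off}(\cdot)$. A *complex* is a finite simplicial complex. We use standard facts about Stiefel–Whitney classes $w_j$ [18] and semialgebraic sets [23].

Section II formulates the problems and Section III gives the algorithm. Section IV proves a general criterion for tolerating stragglers, and Section V derives Table I from it. Section VI treats random initialization and other network models. The lemmas are stated and proved in the appendices.

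## II. Problem Formulation

Fix $1\le K<d$, $K\le r\le d$, $f\ge1$ and $M>2f$. Node $i$ holds a local covariance matrix $C_i\in\mathcal C=\{C\in\mathbb R^{d\times d}:0\preceq C\preceq I\}$. The global covariance is $C=\frac1M\sum_iC_i$.

In each round, every node sends a message to all nodes. It then receives the messages of at least $M-f$ nodes, itself included. These sets may vary between receivers and between rounds, and their sequence is called a *schedule*. Nodes know their indices and have unlimited memory and computing power. By Lemma 2, the thresholds below also hold for asynchronous message passing with $f$ crashes, on any graph that stays connected after the removal of any $f$ nodes.

A matrix $X\in\mathbb R^{d\times r}$ with $\|X\|\le1$ reconstructs the data through $F=XX^\top$. We measure its error by

$$
\mathrm{err}(C,F)=\min_{V\in\mathrm{St}(d,K)}\max\big\{\Lambda(C)-\mathrm{tr}(V^\top CV),\ \|FV-V\|\big\}. \tag{1}
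$$

The error vanishes exactly when $F$ acts as the identity on a top-$K$ eigenspace. It is continuous and is $2K$-Lipschitz in $C$ for the spectral norm. If $U\in\mathrm{St}(d,K)$ consists of top-$K$ eigenvectors, then expanding in the eigenbasis gives

$$
\Lambda(C)-\mathrm{tr}(V^\top CV)\ge(\lambda_K-\lambda_{K+1})\,\|(I-VV^\top)U\|_F^2. \tag{2}
$$

The rows of Table I correspond to five problems, each with an output $y$ and a loss $\ell(C,y)$.

- $\mathsf{PCA}_r$: the output is $X\in\mathrm{St}(d,r)$, and the loss is $\mathrm{err}(C,XX^\top)+\|\mathrm{off}(X^\top CX)\|_F$. For $r=K$ this is the problem of [1].
- $\mathsf{PCA}^\pm_r$: the loss is the same, but the output is $(x_1x_1^\top,\dots,x_rx_r^\top)$, where $x_k$ is the $k$th column of $X$.
- $\mathsf{FEAT}_r$: the output is $X\in\mathrm{St}(d,r)$, with loss (1).
- $\mathsf{SUB}_r$: the output is an orthogonal projector $F$ of rank $r$, with loss (1).
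- $\mathsf{REC}_r$: the output is a matrix $0\preceq F\preceq I$ of rank at most $r$, with loss (1).

A deterministic algorithm *$(\varepsilon,\delta)$-solves* a problem if it stops after some number $R$ of rounds and, for all data and all schedules,

$$
\ell(C,y_i)\le\varepsilon\quad\text{and}\quad\|y_i-y_j\|_F\le\delta\qquad\text{for all }i,j. \tag{3}
$$

The problem *tolerates $f$ stragglers* if for every $\varepsilon>0$ there is $M_0$ such that it can be $(\varepsilon,\delta)$-solved for all $M\ge M_0$ and all $\delta>0$. Taking $M$ large makes the stragglers' data negligible, so that only the difficulty of agreement remains.

## III. The Proposed Algorithm

Fix a finite $\eta$-net $\mathcal B\subset\mathcal C$ in the spectral norm. Let $\Sigma_\eta$ be the union of the convex hulls of all $(f+1)$-tuples from $\mathcal B$. This is a compact polyhedron of dimension at most $f$. The algorithm brings the nodes onto this polyhedron, lets them converge within it, and applies a common readout map $\Phi$.

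**Algorithm 1** (at node $i$)

1. Broadcast $C_i$. Average $M-f$ of the received matrices, and let $B_i$ be a nearest point of $\mathcal B$ to the average.
2. Broadcast $B_i$. Set $Z_i^{(0)}=B_j$, where $j$ is the smallest index heard from.
3. For $t=1,2,\dots$, broadcast $Z_i^{(t-1)}$ and let $Z_i^{(t)}$ be the average of $M-f$ of the received matrices.
4. Return $\Phi(Z_i^{(t)})$.

Lemma 1 shows that, for some limit $Z^\infty\in\Sigma_\eta$ and $\beta=f/(M-f)<1$,

$$
Z_i^{(t)}\in\Sigma_\eta,\qquad\|Z_i^{(t)}-C\|\le\eta+f/M,\qquad\|Z_i^{(t)}-Z^\infty\|\le\beta^t. \tag{4}
$$

For common features, the readout is continuous-time subspace iteration from a fixed matrix $G\in\mathrm{St}(d,r)$:

$$
\Phi_T(Z)=e^{TZ}G\,(G^\top e^{2TZ}G)^{-1/2}. \tag{5}
$$

When $r<d$, every $G$ misses a leading eigenvector of some matrix. Step 2 is what removes this difficulty: with $r=K+f$, a single $G$ works on all of $\Sigma_\eta$.

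## IV. Analysis of a General Agreement Problem

Let the outputs range over a compact semialgebraic set $\mathcal Y$, and let $\ell$ be continuous. This covers all five problems. Given a complex $\Sigma$ and a continuous family $c:\Sigma\to\mathcal C$, an *$\varepsilon$-selection* is a continuous map $y:\Sigma\to\mathcal Y$ with $\ell(c(s),y(s))\le\varepsilon$ for all $s$.

**Theorem 1.** *The following are equivalent.*

*(a) The problem tolerates $f$ stragglers.*

*(b) For all $\varepsilon,\delta>0$, it can be $(\varepsilon,\delta)$-solved for some $M$.*

*(c) Every family on a complex of dimension at most $f$ has an $\varepsilon$-selection for every $\varepsilon>0$.*

Thus, when (c) fails, one pair $\varepsilon,\delta>0$ is unattainable for every network size.

*Proof.* Clearly (a) implies (b). Assume (c), and let $\Phi$ be an $\varepsilon/2$-selection for the inclusion $\Sigma_\eta\subset\mathcal C$. By (4) and uniform continuity, Algorithm 1 has loss at most $\varepsilon$ when $\eta$ and $f/M$ are small. Its outputs are within $\delta$ of each other when $t$ is large. This proves (a).

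Now assume (b), and let $c:\Sigma\to\mathcal C$ be given with $\dim\Sigma\le f$. Subdivide $\Sigma$ until $c$ varies by at most $\eta$ on each simplex, and order the vertices. For a simplex $\tau$, consider the data sets

$$
(C_1,\dots,C_M)=(c(v_1),\dots,c(v_M)),\qquad v_1\le\dots\le v_M\text{ vertices of }\tau. \tag{6}
$$

Take an algorithm that $(\varepsilon,\delta)$-solves the problem in $R$ rounds. We may assume that each node sends its entire *view*, which consists of its label $v_i$ and everything it has received. Let $\mathcal P_\tau$ be the complex whose vertices are pairs (node, final view), and whose simplices are the sets of pairs that occur together in an execution on the data (6).

Lemma 3 shows that $\mathcal P_\tau$ is $(f-1)$-connected. Also, $\mathcal P_{\tau'}\subset\mathcal P_\tau$ whenever $\tau'\subset\tau$. We can therefore construct a continuous map $g$ on $\Sigma$ with $g(\tau)\subset\mathcal P_\tau$, one skeleton at a time. Indeed, the boundary of $\tau$ is a sphere of dimension at most $f-1$, so its image can be filled in within $\mathcal P_\tau$.

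Send each vertex of $\bigcup_\tau\mathcal P_\tau$ to its output, and extend affinely to a map $y_0$. For $s\in\tau$, the point $y_0(g(s))$ is a convex combination of the outputs of one execution. The global covariance of that execution is within $\eta$ of $c(s)$, and $y_0(g(s))$ is within $\delta$ of each of its outputs.

A compact semialgebraic set has a retraction $\pi$ from a compact neighborhood. For small $\delta$, the map $\pi\circ y_0\circ g$ is therefore a selection. Its loss is at most $\varepsilon+o(1)$ as $\eta,\delta\to0$, uniformly in $M$ and $R$. This proves (c). ∎

When constructing selections, we may assume that $c$ is affine on each simplex, by subdivision and uniform continuity.

## V. Analysis of Distributed PCA with Stragglers

Most of the lower bounds use one family. For $1\le n\le d-K$, identify $\mathbb{RP}^n$ with the lines $[v]$ spanned by unit vectors $v\in\mathrm{span}(e_K,\dots,e_{K+n})$, and put

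$$
c_n([v])=\sum_{k<K}\Big(1-\frac k{2K}\Big)e_ke_k^\top+\frac12vv^\top. \tag{7}
$$

These matrices have rank $K$ and distinct nonzero eigenvalues. Let $\mathcal L$ be the tautological line bundle on $\mathbb{RP}^n$ and let $a=w_1(\mathcal L)$. Recall that $a^n\ne0$. Since $\mathcal C$ is closed and convex, $c_n$ extends continuously to any complex that contains $\mathbb{RP}^n$ as a subcomplex.

Two upper bounds use the theorem of von Neumann and Wigner [15]. The real symmetric matrices with an eigenvalue of multiplicity at least $m$ form a semialgebraic set $\mathcal D_m$ of codimension

$$
\kappa_m=m(m+1)/2-1.
$$

If $c$ is affine on simplices and $\dim\Sigma<\kappa_m$, the difference set $\mathcal D_m-c(\Sigma)$ has empty interior. Hence there are arbitrarily small symmetric matrices $\Delta$ such that

$$
c(s)+\Delta\notin\mathcal D_m\qquad\text{for all }s\in\Sigma. \tag{8}
$$

### A. Uncorrelated Features

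**Theorem 2.** *For every $r$, the problem $\mathsf{PCA}_r$ does not tolerate one straggler. The problem $\mathsf{PCA}^\pm_r$ tolerates $f$ stragglers if and only if $f=1$.*

*Proof.* Suppose $X$ has zero loss at $C=c_1([v])$. Then its span contains the range of $C$, so $C=X(X^\top CX)X^\top$ with a diagonal middle factor. The eigenvalue $1/2$ is simple, so one column of $X$ equals $\pm v$.

By compactness, there is $\varepsilon_0>0$ such that loss at most $\varepsilon_0$ forces $|x_k^\top v|>0.9$ for some $k$. By orthonormality this $k$ is unique. Along an $\varepsilon_0$-selection on the circle $\mathbb{RP}^1$, the index $k$ is locally constant and hence constant. Orthogonal projection then identifies the line bundle $\mathrm{span}(x_k)$ with $\mathcal L$, which is nontrivial.

For $\mathsf{PCA}_r$ this is a contradiction, because $x_k$ trivializes that bundle. For $\mathsf{PCA}^\pm_r$ with $f\ge2$, extend $c_1$ to a disk. The bundle $\mathrm{span}(x_k)$ extends over the disk, so it is again trivial.

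For $f=1$, apply (8) with $m=2$. All eigenvalues of $c(s)+\Delta$ are simple, so its top $r$ eigenprojectors are continuous in $s$. Their loss at $c(s)$ tends to zero uniformly as $\Delta\to0$. Theorem 1 completes the proof. ∎

### B. Common Features

**Theorem 3.** *The problem $\mathsf{FEAT}_r$ tolerates $f$ stragglers if and only if $r\ge\min\{d,K+f\}$.*

*More precisely, let $r=K+f\le d$, $\varepsilon\le1$, $\eta=\varepsilon/(8K)$ and $M\ge8Kf/\varepsilon$. Take $\mathcal B$ of minimum size and $T=b\,Kfd^2\varepsilon^{-1}\log(d/\varepsilon)$, where $b$ is a large absolute constant. All but a fraction $e^{-d^2}$ of the matrices $G\in\mathrm{St}(d,r)$ have the following property. For all data and all schedules, the outputs $X_i^{(t)}=\Phi_T(Z_i^{(t)})$ have loss at most $\varepsilon$ and satisfy*

$$
\|X_i^{(t)}-\Phi_T(Z^\infty)\|_F\le\sqrt d\,Te^T\beta^t. \tag{9}
$$

*In particular, $O(T+\log(1/\delta))$ rounds suffice.*

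*Proof.* **Lower bound.** Let $r<d$ and $n=r-K+1$. Suppose $F$ is a continuous field of rank-$r$ projectors on $\mathbb{RP}^n$ with $\mathrm{err}(c_n,F)\le1/4$. Let $E$ be the bundle of its ranges. We claim that

$$
w_j(E)\ne0\quad\text{for some }1\le j\le n. \tag{10}
$$

At any point, take a minimizer $V$ in (1) and a unit vector $u$ in the range of $c_n$. By (2), $\|(I-VV^\top)u\|\le1/\sqrt2$. Hence

$$
\|Fu-u\|\le\|FV-V\|+\|(I-VV^\top)u\|\le\tfrac14+\tfrac1{\sqrt2}<1.
$$

So $F$ embeds the range bundle $\mathbb R^{K-1}\oplus\mathcal L$ into $E$. Its complement has rank $n-1$ and total Stiefel–Whitney class $w(E)(1+a)^{-1}$. The degree-$n$ part of this class must vanish:

$$
a^n+w_1(E)a^{n-1}+\dots+w_n(E)=0.
$$

Since $a^n\neq0$, (10) follows.

If $r<K+f$, then $n\le f$. A $1/4$-selection $X$ for $\mathsf{FEAT}_r$ would trivialize $E$, contradicting (10).

**Upper bound.** For $r=d$, output the identity. Otherwise it suffices to treat $r=K+f$, because adding columns to $G$ enlarges the span in (5).

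Put $\sigma=7e^{-\varepsilon T/(2K)}\le1$. A volume argument gives $|\mathcal B|\le(24K/\varepsilon)^{d^2}$. Rounding the weights of a convex combination of $f+1$ points of $\mathcal B$ to multiples of $1/q$ moves it by at most $f\sqrt d/q$ in Frobenius norm. Taking $q=\lceil2f\sqrt d\,T/\sigma\rceil$ gives a $\sigma/(2T)$-net of $\Sigma_\eta$ with at most

$$
|\mathcal B|^{f+1}(4f\sqrt d\,T/\sigma)^f
$$

points. At each of these points, fix a matrix $U$ of top-$K$ eigenvectors.

Draw $G$ uniformly. By Lemma 5, each $U$ has $\sigma_{\min}(G^\top U)<\sigma$ with probability at most $(20\sqrt d)^r\sigma^{f+1}$. The probability that this happens at some net point is at most

$$
|\mathcal B|^{f+1}(4f\sqrt d\,T)^f(20\sqrt d)^r\,\sigma\le e^{-d^2}
$$

for large $b$. The surviving factor $\sigma$ is where $r=K+f$ is used.

For all other $G$, Lemma 4 shows that $\Phi_T(Z)$ has error at most $(K/T)\log(7/\sigma)=\varepsilon/2$ at every $Z\in\Sigma_\eta$. By (4), replacing $Z_i^{(t)}$ with $C$ adds at most $2K(\eta+f/M)\le\varepsilon/2$.

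Finally, all singular values of $e^{TZ}G$ are at least one. So $\Phi_T(Z)$ is its Euclidean projection onto the convex set $\{X:\|X\|\le1\}$. This projection is nonexpansive, and $Z\mapsto e^{TZ}$ is $Te^T$-Lipschitz on $\mathcal C$ in Frobenius norm. Thus (9) follows from (4). ∎

### C. A Common Subspace

A subspace need not have a continuous basis, and this freedom can save one dimension. We use the theorem of Bott, Kervaire and Milnor in the form proved in [19]: *a real vector bundle over $S^f$ can have $w_f\ne0$ only if $f\in\{1,2,4,8\}$.*

**Theorem 4.** *If $f\notin\{1,2,4,8\}$, then $\mathsf{SUB}_r$ tolerates $f$ stragglers if and only if $r\ge\min\{d,K+f\}$. If $f\in\{1,2,4,8\}$ and $d\ge K+2f-1$, it does so if and only if $r\ge K+f-1$.*

*Proof.* **Lower bound.** Let $r<d$ and $n=r-K+1\le f$. Triangulate $\mathbb{RP}^n$, and let $\Sigma$ be the $f$-skeleton of the full simplex on its vertices. Then $\Sigma$ contains $\mathbb{RP}^n$ and is homotopy equivalent to a possibly empty wedge of $f$-spheres.

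Extend $c_n$ to $\Sigma$. A $1/4$-selection defines a bundle $E$ on $\Sigma$. The classes $w_j(E)$ with $0<j<f$ vanish, because $\Sigma$ has no cohomology in those degrees. Restricting to $\mathbb{RP}^n$ and using (10), we get $n=f$ and $w_f(E)\neq0$. This class is nonzero on one of the spheres in the wedge. Hence $r=K+f-1$ and $f\in\{1,2,4,8\}$.

**Upper bound.** Theorem 3 covers $r\ge\min\{d,K+f\}$. It remains to construct an $\varepsilon$-selection, with $\varepsilon<1$, when $r=K+f-1$, $f\in\{1,2,4,8\}$ and $d\ge K+2f-1$. We show that (5) works away from finitely many points, and then repair it near those points.

*Step 1: finitely many bad points.* After a small perturbation, $c$ is affine on simplices and has simple spectrum at every vertex. Let $\Sigma_0$ consist of the $(f-1)$-skeleton and all points where $c$ has a repeated eigenvalue. The discriminant is a nonzero polynomial on each simplex, so $\Sigma_0$ is closed and has dimension at most $f-1$.

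Choose a top-$K$ eigenspace $\mathcal U(s)$ of $c(s)$ semialgebraically. Off $\Sigma_0$ it is unique and continuous. The pairs $(s,[v])$ with $0\neq v\in\mathcal U(s)$ form a set of dimension at most $f+K-1=r$. Each pair imposes $r$ independent linear conditions $G^\top v=0$ on $G\in\mathbb R^{d\times r}$.

The triples $(s,[v],G)$ satisfying these conditions therefore form a set of dimension at most $dr$. Those with $s\in\Sigma_0$ form a set of dimension at most $dr-1$. So for generic $G$, the map $G^\top$ is injective on $\mathcal U(s)$ except at finitely many points, all outside $\Sigma_0$. Fix such a $G$ of full rank and orthonormalize its columns.

*Step 2: the selection away from the bad points.* Surround the bad points by disjoint closed $f$-balls in $\Sigma\setminus\Sigma_0$. On these balls, $\lambda_K-\lambda_{K+1}\ge\gamma$ for some $\gamma>0$. Let $\Sigma'$ be the complement of their interiors.

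The error bound $D_T(c(s))$ of Lemma 4 is continuous in $s$ and decreases to zero at each $s\in\Sigma'$ as $T\to\infty$. By Dini's theorem the convergence is uniform. Choose $T$ so that $D_T<\min\{\varepsilon,\gamma\varepsilon^2\}$ on $\Sigma'$, and let $E(s)$ be the span of $\Phi_T(c(s))$. This is an $\varepsilon$-selection on $\Sigma'$. By (2), on the boundary of each ball every unit vector of $\mathcal U(s)$ is at distance less than $\varepsilon$ from $E(s)$.

*Step 3: filling a ball.* The ball is contractible. After an orthogonal change of coordinates that depends continuously on $s$, we may therefore assume that $\mathcal U(s)$ is spanned by $U_0=[e_1,\dots,e_K]$. Write $P_E$ for the projector onto $E$, and set

$$
\mathcal O=\{E:\dim E=r,\ \|(I-P_E)U_0\|<\varepsilon\}.
$$

Every element of $\mathcal O$ has error less than $\varepsilon$ throughout the ball. It suffices to show that the boundary map $S^{f-1}\to\mathcal O$ extends over the ball.

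For $E\in\mathcal O$, the space $N=E\cap\mathrm{span}(U_0)^\perp$ has dimension $f-1$ and depends continuously on $E$. It is orthogonal to both $U_0$ and $P_EU_0$. The path

$$
E_\theta=\mathrm{span}\big((1-\theta)P_EU_0+\theta U_0\big)\oplus N,\qquad0\le\theta\le1,
$$

stays in $\mathcal O$ and deforms $E$ to $\mathrm{span}(U_0)\oplus N$. For $f=1$ we have $N=0$, and the proof is complete.

For $f\in\{2,4,8\}$, the bundle $E$ over $S^{f-1}$ is trivialized by $\Phi_T$, so $N$ is stably trivial. A stably trivial line bundle over $S^1$ is trivial. A stably trivial bundle of rank $m\ge2$ over $S^m$ has a clutching class that is a multiple of the class of the tangent bundle [20, §§22–23]. The spheres $S^3$ and $S^7$ are parallelizable, so $N$ is trivial in all three cases.

An orthonormal frame of $N$ is a map $S^{f-1}\to\mathrm{St}(d-K,f-1)$. The target is $(d-K-f)$-connected [20, §25], and $d-K-f\ge f-1$. The frame therefore extends over the ball, which gives the required extension. ∎

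### D. A Common Reconstruction Map

**Theorem 5.** *The problem $\mathsf{REC}_r$ tolerates $f$ stragglers if and only if*

$$
r\ge\min\Big\{d,\ K+\Big\lfloor\frac{\sqrt{8f+9}-3}{2}\Big\rfloor\Big\}.
$$

*Proof.* The case $r=d$ is trivial. Let $r<d$ and $m=r-K+2$. The stated condition is then equivalent to $f<\kappa_m$.

Suppose $f<\kappa_m$, and take $\Delta$ as in (8). The eigenpairs $(\lambda_k,q_k)$ of $c(s)+\Delta$ satisfy $\lambda_K>\lambda_{r+1}$ for every $s$. Hence

$$
F(s)=\sum_{k\le r}\min\Big\{1,\frac{\lambda_k-\lambda_{r+1}}{\lambda_K-\lambda_{r+1}}\Big\}q_kq_k^\top
$$

is a continuous spectral function of $c(s)+\Delta$. It has rank at most $r$ and fixes $q_1,\dots,q_K$. Its error at $c(s)$ is at most $2K\|\Delta\|$.

Now suppose $f\ge\kappa_m$. Let $\Sigma$ be the ball of traceless symmetric $m\times m$ matrices $H$ with $\|H\|_F\le1/4$. It has dimension $\kappa_m$. Put

$$
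c(H)=I_{K-1}\oplus(\tfrac12I_m+H)\oplus0.
$$

Partition an output $F$ in the same way. When $F_{11}$ is invertible, let $S=F_{22}-F_{21}F_{11}^{-1}F_{12}$, with $S=F_{22}$ if $K=1$. The first two blocks have total size $r+1$, so $S$ is positive semidefinite and singular. Let $S^\circ$ be its traceless part.

If $F$ has zero error at $c(H)$, it fixes $e_1,\dots,e_{K-1}$ and a top eigenvector $u$ of $H$. Then $F_{11}=I$, $F_{12}=0$ and $Su=u$. Thus $S$ has eigenvalues $0$ and $1$, and $S^\circ\ne0$. Moreover,

$$
H\ne-S^\circ/(4\|S^\circ\|_F),
$$

since equality would make $u$ a bottom eigenvector of $S$, giving $Su=0$.

This inequality, the invertibility of $F_{11}$, and $S^\circ\ne0$ are open conditions. By compactness, they hold whenever the error is at most some $\varepsilon_0>0$. An $\varepsilon_0$-selection would make $H\mapsto-S^\circ/(4\|S^\circ\|_F)$ a continuous self-map of the ball with no fixed point. This contradicts Brouwer's theorem. ∎

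### E. Separated Eigenvalues

Suppose the top $K+1$ eigenvalues of $C$ are promised to be $\gamma$-separated, for a fixed $0<\gamma\le1/(4K)$. When $\eta+f/M<\gamma/4$, the top $K$ eigenprojectors are continuous on the ball around $C$ that contains all iterates in (4). Using them as the readout solves $\mathsf{PCA}^\pm_K$, $\mathsf{SUB}_K$ and $\mathsf{REC}_K$ for every $f$. The last two problems need only the gap $\lambda_K-\lambda_{K+1}$.

The lower bounds for $\mathsf{PCA}_r$ and $\mathsf{FEAT}_r$ use only the data sets (6) built from (7). In each of them, all local matrices lie within $\eta$ of one matrix whose gaps are at least $1/(2K)$. These data sets satisfy the promise when $\eta$ is small, so both bounds remain valid. This completes Table I.

## VI. Random Initialization and Other Network Models

Distributed PCA algorithms commonly start from a shared random matrix. Call an algorithm *seeded* if it is deterministic given a common random seed. It *fails* on a data set if, for the seed that was drawn, some schedule violates (3). Here the data are fixed before the seed.

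**Theorem 6.** *Let $r=K+p<d$ with $0\le p<f$, and let $\varepsilon,\delta$ be sufficiently small in terms of $d$. Every seeded algorithm for $\mathsf{FEAT}_r$ fails on some data set with probability $\Omega(M^{-(p+1)})$. With a uniformly random $G$ and suitable parameters, Algorithm 1 fails on each data set with probability $O((\log M/M)^{p+1})$. The implied constants depend only on $d$, $f$ and $\varepsilon$.*

*Proof.* The lower bound in Theorem 3 uses a triangulation of $\mathbb{RP}^{p+1}$ that does not depend on $M$. Each simplex contributes at most $(M+1)^{p+1}$ data sets (6). For every seed, the algorithm fails on one of these $O(M^{p+1})$ data sets. Averaging over the seed gives the first claim.

For the second, take $\eta=1/M$, $T=(2K/\varepsilon)\log(7M)$ and $\sigma=2T\sqrt d(f+1)/M$. For large $M$ we have $1/M\le\sigma\le1$. Let $U$ consist of top-$K$ eigenvectors of $C$. By (4), every iterate satisfies $\|Z_i^{(t)}-C\|_F\le\sigma/(2T)$.

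If $\sigma_{\min}(G^\top U)\ge\sigma$, Lemma 4 bounds the loss by $\varepsilon/2+2K(f+1)/M\le\varepsilon$ under every schedule. Agreement follows from (9), which holds for all $G$ and $T$. Lemma 5 bounds the probability of the remaining event by $O(\sigma^{p+1})$. ∎

The last result does not depend on the straggler model. A *network model* is any collection of patterns. A pattern specifies which messages arrive in each of $R$ rounds, and a nonempty set of nodes that must produce an output. This includes directed graphs, time-varying graphs, lossy links and crashes. In *binary consensus*, these nodes must output the same bit, which must equal the common input whenever all inputs agree.

**Theorem 7.** *There are $\varepsilon,\delta>0$, depending only on $d$, with the following property. If $\mathsf{PCA}_r$ or $\mathsf{FEAT}_K$ can be $(\varepsilon,\delta)$-solved in $R$ rounds in some network model, then binary consensus can be solved exactly in $R$ rounds in that model.*

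*Proof.* Call two executions on binary inputs adjacent if some node must output in both and has the same view in both. Suppose no chain of adjacent executions joins an all-zero input to an all-one input. Then the nodes solve consensus by deciding $1$ exactly when the connected component of their execution contains an all-one input.

Otherwise, there is a chain from the all-zero input under some pattern $g$ to the all-one input under some pattern $g'$. Choose closely spaced points $s_0,\dots,s_q=s_0$ going once around $\mathbb{RP}^1$. Substitute $c_1(s_j)$ for $0$ and $c_1(s_{j+1})$ for $1$ in the chain. Then traverse the chain backwards with $c_1(s_{j+1})$ substituted for both bits, which returns to the pattern $g$. Substitution preserves equality of views, so concatenating over $j$ gives a closed chain.

Along this chain, consecutive outputs of the shared nodes differ by at most $\delta$. Interpolate them linearly and retract to $\mathrm{St}(d,r)$, as in Theorem 1. The result is a selection for $c_1$ with small loss, which the proofs of Theorems 2 and 3 rule out. ∎

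## VII. Conclusion

We determined how many dimensions deterministic distributed PCA needs in order to tolerate $f$ stragglers. The distinction drawn in [1] between principal components and principal subspaces turns out to decide whether the problem can be solved at all. Agreed uncorrelated features require exact consensus, while agreed features without decorrelation cost one extra dimension per straggler. Without an eigengap a subspace costs the same, apart from four exceptional values of $f$.

For $f\in\{2,4,8\}$ and $K+f\le d<K+2f-1$, our proofs determine the subspace threshold only to within one. It is also open whether the exceptional constructions can be computed efficiently, and how small the messages of an algorithm with $K+f$ features can be.

## Appendix A: Statements and Proofs of Auxiliary Lemmas

**Lemma 1.** *The iterates of Algorithm 1 satisfy (4).*

*Proof.* Any two elements of $\mathcal C$ differ by at most $1$ in spectral norm. An average of $M-f$ inputs is therefore within $f/M$ of $C$, so $\|B_i-C\|\le\eta+f/M$.

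In Step 2 every node hears from one of the nodes $1,\dots,f+1$. Hence all iterates lie in the convex hull of $B_1,\dots,B_{f+1}$. This proves the first two claims.

Two sets of $M-f$ nodes differ in at most $f$ elements each. Every round of Step 3 thus multiplies the diameter of the iterates by at most $\beta$. Their convex hulls are nested, and so shrink to a point $Z^\infty$ at the stated rate. ∎

The next lemma is a standard simulation; see [27].

**Lemma 2.** *An algorithm that tolerates $f$ stragglers can be run asynchronously with $f$ crashes, on any graph that stays connected after the removal of any $f$ nodes. Conversely, an asynchronous algorithm that achieves (3) with $f$ crashes yields, for any finite collection of data sets, an algorithm that achieves (3) on them with $f$ stragglers.*

The converse suffices for our lower bounds, since for each $M$ they use finitely many data sets.

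*Proof.* For the first claim, flood all messages and wait for $M-f$ of them in each round.

For the converse, let each node forward all simulated messages and outputs that it knows. In each round it processes the new messages addressed to it and takes a step. It adopts the first output that it produces or learns. Every finite part of this simulation is a prefix of an asynchronous execution, so the outputs satisfy (3).

Fix an infinite schedule, and consider the directed graph of links used infinitely often. Every strongly connected component with no incoming link has at least $M-f>M/2$ nodes. So there is exactly one such component, and it reaches every node. Its members observe a valid execution in which each other node crashes after the last of its steps that they learn about. They therefore produce outputs, and every node eventually learns one. König's lemma bounds the number of rounds uniformly over schedules. ∎

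## Appendix B: Statement and Proof of Lemma 3

**Lemma 3.** *The complex $\mathcal P_\tau$ in the proof of Theorem 1 is $(f-1)$-connected.*

*Proof.* By convention, $(-1)$-connected means nonempty, and $k$-connectedness is vacuous for $k\le-2$. We use the gluing lemma [24]: if two complexes are $k$-connected and their intersection is $(k-1)$-connected, then their union is $k$-connected.

A complex whose facets all have $m$ vertices is *shellable* if its facets can be ordered so that each one after the first meets the union of the earlier ones in a union of faces with $m-1$ vertices. We need three examples:

1. any union of faces with $m$ vertices of a simplex with $m+1$ vertices;
2. the complex of all assignments of one value to each of $m$ nodes, from nonempty finite sets;
3. the complex of all nondecreasing assignments from a finite ordered set.

Any order works in the first example. In the other two, use the lexicographic order. If $u$ precedes $v$ and they first differ at node $i$, then replacing $v_i$ by $u_i$ gives an earlier admissible assignment. It differs from $v$ in one vertex and contains $u\cap v$, as required.

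A *configuration* $S$ is a set of pairs (node, view) with distinct nodes. Define a complex $P(S)$ as follows. Its vertices are the pairs $(i,S')$ such that $S'\subset S$, $|S'|\ge M-f$, and node $i$ occurs in $S'$. Its simplices are the sets of such vertices with distinct nodes. For a complex $\mathcal K$ of configurations, let $P(\mathcal K)=\bigcup_{S\in\mathcal K}P(S)$. This describes one round.

A simplex belongs to $P(\mathcal K)$ exactly when the union of its sets $S'$ belongs to $\mathcal K$. Hence $P$ and its iterates preserve unions and intersections.

We claim that if $\mathcal K$ is shellable with facets of size $m$, then $P^R(\mathcal K)$ is $(m-M+f-1)$-connected. This is vacuous for $m<M-f$. Otherwise, we use induction on $R$, then on $m$, then on the number of facets.

Suppose $\mathcal K$ has one facet $S$. For $R=0$ it is contractible. For $R\ge1$, the complex $P(S)$ is of the second type above, with facets of size $m$, so the claim for $R-1$ applies to it.

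Suppose $\mathcal K$ has several facets. Let $S$ be the last one and let $\mathcal K'$ be the union of the others. By induction, $P^R(S)$ and $P^R(\mathcal K')$ are $(m-M+f-1)$-connected. Their intersection is $P^R(S\cap\mathcal K')$. The complex $S\cap\mathcal K'$ is of the first type, with facets of size $m-1$, so this intersection is $(m-M+f-2)$-connected. The gluing lemma proves the claim.

The labelled data sets (6) form a complex $\mathcal K$ of the third type with $m=M$, and $\mathcal P_\tau=P^R(\mathcal K)$. ∎

## Appendix C: Statement and Proof of Lemma 4

**Lemma 4.** *Let $X=\Phi_T(Z)$ and $D_T(Z)=\Lambda(Z)-\Lambda(X^\top ZX)$.*

*(i) We have $\mathrm{err}(Z,XX^\top)\le D_T(Z)$. The function $D_T(Z)$ is continuous in $Z$ and nonincreasing in $T$.*

*(ii) Let $U$ consist of top-$K$ eigenvectors of $Z_0$. If $\sigma_{\min}(G^\top U)\ge\sigma>0$ and $\|Z-Z_0\|_F\le\sigma/(2T)$, then $D_T(Z)\le(K/T)\log(7/\sigma)$.*

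*Proof.* Write $\mathrm{vol}(B)=\det(B^\top B)^{1/2}$. For $W\in\mathrm{St}(d,K)$ with columns in the span of $G$, put $h_W(u)=\log\mathrm{vol}(e^{uZ}W)$. By the Cauchy–Binet formula, $2h_W$ is the logarithm of a nonnegative combination of exponentials, so it is convex. Moreover,

$$
h_W(0)=0,\qquad h_W'(u)=\mathrm{tr}(V^\top ZV),
$$

where $V$ is an orthonormal basis of the span of $e^{uZ}W$.

By Ky Fan's principle, $\Lambda(X^\top ZX)=\max_Wh_W'(T)$, which is nondecreasing in $T$. The maximizing $V$ satisfies $XX^\top V=V$. Continuity follows from (5). This proves (i).

For (ii), let $\Delta=Z-Z_0$ and $A(u)=e^{T(Z_0+u\Delta)}$. Let $S(u)$ be the unique solution of $A'=SA+AS$. It is symmetric and continuous in $u$. In an eigenbasis of $Z_0+u\Delta$,

$$
S_{lm}=\Delta_{lm}\,\frac{\tanh\big(T(\lambda_l-\lambda_m)/2\big)}{\lambda_l-\lambda_m},
$$

where the quotient equals $T/2$ if $\lambda_l=\lambda_m$. Hence $\|S\|_F\le T\|\Delta\|_F/2\le\sigma/4$.

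Solve $L'=SL$ with $L(0)=I$, and write $L=L(1)$. Since $\sigma\le1$,

$$
e^{TZ}=Le^{TZ_0}L^\top,\qquad\|L-I\|\le e^{\sigma/4}-1\le\sigma/2.
$$

It follows that $\sigma_{\min}(L)\ge1/2$ and $\sigma_{\min}(G^\top LU)\ge\sigma/2$. Let $Q\in\mathrm{St}(r,K)$ span the range of $G^\top LU$, and take $W=GQ$. Then

$$
\mathrm{vol}(e^{TZ}W)\ge2^{-K}\big|\det(U^\top e^{TZ_0}L^\top W)\big|\ge(\sigma/4)^Ke^{T\Lambda(Z_0)}.
$$

By convexity, $h_W'(T)\ge h_W(T)/T\ge\Lambda(Z_0)-(K/T)\log(4/\sigma)$. Finally, $\Lambda(Z)-\Lambda(Z_0)\le K/(2T)$ and $4\sqrt e<7$. ∎

## Appendix D: Statement and Proof of Lemma 5

**Lemma 5.** *Let $U\in\mathrm{St}(d,K)$ be fixed and let $G$ be uniform on $\mathrm{St}(d,r)$. For $0<\sigma\le1$,*

$$
\Pr\big(\sigma_{\min}(G^\top U)<\sigma\big)\le(20\sqrt d)^r\sigma^{r-K+1}.
$$

*Proof.* The unit sphere in the span of $U$ has a $\sigma$-net with at most $2K(3/\sigma)^{K-1}$ points [25, Proposition 2.1]. On the event in question, some net point $v$ satisfies $\|G^\top v\|\le2\sigma$.

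For a fixed unit vector $v$, we have $\Pr(\|G^\top v\|^2\le\theta r/d)\le(e\theta)^{r/2}$ for all $\theta>0$ [26, Lemma 2.2]. Therefore $\Pr(\|G^\top v\|\le2\sigma)\le(2\sqrt{ed}\,\sigma)^r$. A union bound finishes the proof, because $2K\cdot3^{K-1}\le6^r$ and $12\sqrt e<20$. ∎

## References

[1] A. Gang and W. U. Bajwa, "A linearly convergent algorithm for distributed principal component analysis," arXiv:2101.01300, 2021.

[2] A. Gang and W. U. Bajwa, "FAST-PCA: A fast and exact algorithm for distributed principal component analysis," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[3] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, vol. 22, 2021.

[4] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[5] D. Garber, O. Shamir, and N. Srebro, "Communication-efficient algorithms for distributed stochastic principal component analysis," in *Proc. ICML*, 2017.

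[6] V. Charisopoulos and A. Damle, "Communication-efficient distributed eigenspace estimation with arbitrary node failures," arXiv:2206.00127, 2022.

[7] X. Wang, J. Hu, and H.-T. Wai, "Incremental aggregation on the Grassmannian for asynchronous eigenspace computation," arXiv:2608.04406, 2026.

[8] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

[9] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[10] E. M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault, "Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning)," in *Proc. NeurIPS*, 2021.

[11] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, vol. 46, 1999.

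[12] M. Herlihy, D. Kozlov, and S. Rajsbaum, *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.

[13] M. Herlihy, S. Rajsbaum, and M. R. Tuttle, "Unifying synchronous and asynchronous message-passing models," in *Proc. PODC*, 1998.

[14] S. Chaudhuri, "More choices allow more faults: Set consensus problems in totally asynchronous systems," *Inform. Comput.*, vol. 105, 1993.

[15] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Phys. Z.*, vol. 30, 1929.

[16] K. Grove and G. K. Pedersen, "Diagonalizing matrices over $C(X)$," *J. Funct. Anal.*, vol. 59, 1984.

[17] S. Friedland, J. W. Robbin, and J. H. Sylvester, "On the crossing rule," *Comm. Pure Appl. Math.*, vol. 37, 1984.

[18] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton Univ. Press, 1974.

[19] J. Milnor, "Some consequences of a theorem of Bott," *Ann. of Math.*, vol. 68, 1958.

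[20] N. Steenrod, *The Topology of Fibre Bundles*. Princeton Univ. Press, 1951.

[21] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[22] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," in *Proc. PODC*, 1983.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[24] A. Björner, "Topological methods," in *Handbook of Combinatorics*. Elsevier, 1995.

[25] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[26] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[27] E. Gafni, "Round-by-round fault detectors: Unifying synchrony and asynchrony," in *Proc. PODC*, 1998.
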